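# Preference learning before the target is chosen: The limits of adaptive comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blackwell winner of Bhatia et al. aggregates pairwise preferences among $d$ objects along $k$ criteria by means of a convex target set. Their plug-in estimator uses $O(d^2k\log(dk)/\epsilon^2)$ uniformly sampled comparisons, and one such data set yields an $\epsilon$-approximate winner for every target set. We determine how far adaptive sampling can improve this guarantee. For a target known in advance, adaptivity saves a factor of $d$. For all targets at once, we show that the optimal number of comparisons is, up to a logarithmic factor,

$$\frac{dk}{\epsilon^2}\cdot\min\Big\{d,\ \exp\big(\Theta(1/\epsilon)^{(k-1)/2}\big)\Big\}.$$

With two criteria and $\epsilon\lesssim 1/\log^2 d$, no adaptive procedure beats passive sampling by more than a universal constant. The same holds at a small constant accuracy with order $\log\log d$ criteria. Simpler families of targets avoid the exponential factor. We prove that it becomes $\Theta(1/\epsilon)^{k-1}$ for linear weightings of the criteria, and $\Theta(1/\epsilon)^{(k-1)/2}$ for per-criterion thresholds.

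## 1 Introduction

Human comparisons are costly to collect, so one data set often has to support many decisions. This is especially true when objects are compared along several criteria. The desired trade-off among the criteria varies between users, and it may be settled only after the data have been seen.

Bhatia, Pananjady, Bartlett, Dragan and Wainwright [BPB+21] express such a trade-off by a convex *target set* of acceptable win rates. Their *Blackwell winner* is the distribution over objects whose win rates stay closest to this set against every opponent. For $d$ objects and $k$ criteria, they show that a plug-in estimator has error at most $\epsilon$ with probability $1-\delta$ after

$$O\Big(\frac{d^2k}{\epsilon^2}\log\frac{dk}{\delta}\Big)\tag{1}$$

uniformly sampled comparisons. Neither the sampling nor the event on which their proof succeeds depends on the target, so the same data serve all targets simultaneously. Their user study reuses data in this way: one batch of comparisons gives the winners for two target sets and nine weightings. They end by asking whether the choice of target can be automated, and what can be gained by eliciting comparisons actively.

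These two aims are in tension. The bound (1) amounts to estimating every preference probability. An adaptive learner needs only about $dk/\epsilon^2$ comparisons for a given target, but those comparisons are tailored to that target. How many are needed if the target is chosen later? For two criteria one might expect $d\cdot\mathrm{poly}(1/\epsilon)$, since a trade-off curve between two objectives is described by polynomially many points. We show that this is true for linear weightings and false for general target sets.

**A target set as an address:** With two criteria, a target set is bounded by a convex curve. Such a curve has room for about $1/\sqrt\epsilon$ disjoint caps of depth $\epsilon$, each of which may be kept or cut off. A target therefore carries about $1/\sqrt\epsilon$ bits.

We construct preferences in which these bits name one object, and only distributions concentrated on that object can meet the target. Whether the object does meet it depends on order $d$ preference probabilities that matter for no other address. Once $1/\sqrt\epsilon\gtrsim\log d$, a constant fraction of the objects have addresses. The learner must then examine a constant fraction of all pairs.

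**Contributions:** We determine the cost of adaptively learning Blackwell winners for several families of targets. For fixed $k\ge2$ and up to logarithmic factors, the cost is $d\min\{d,K\}/\epsilon^2$, with $K$ as follows.

| Family of targets | $K$ |
|---|---|
| One worst-case target, known in advance | $1$ |
| All per-criterion thresholds | $\epsilon^{-(k-1)/2}$ |
| All linear weightings | $\epsilon^{-(k-1)}$ |
| Thresholds and $h$ linear constraints, $1\le h\le\epsilon^{-(k-1)/4}$ | $\epsilon^{-\Theta(hk)}$ |
| All convex target sets | $\exp(\Theta(\epsilon^{-(k-1)/2}))$ |

Our main result is the lower bound in the last row. When it saturates, it matches (1) in all four parameters, including the logarithm. We also show that the lower bound persists, without the factor $\log(dk)$, if the learner must answer just one target and may ask further questions after seeing it. Section 3 sets up the problem, Section 4 states the results, and Appendix A proves them.

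## 2 Related work

**Multi-criteria winners.** The closest work is [BPB+21]. Its Theorem 2 gives a lower bound of order $d^2k/\epsilon^2$ for passive sampling and the single target $[1/2,1]^k$, in a range corresponding to $\epsilon\lesssim1/d$. Zhang et al. [ZZG+26] give an algorithm for a regularized Blackwell winner, and Khalaf et al. [KWH+26] prove finite-sample bounds for the related robust lotteries. Both fix the objective in advance. Cheng et al. [CLXH26] use the same adaptive queries as we do, and prove upper and lower bounds for identifying the Pareto-undominated objects. We know of no earlier lower bound for adaptively learning the Blackwell winners of a family of targets.

**Exploration before the objective is known.** Our formulation follows reward-free reinforcement learning [JKSY20] and its multi-objective versions [WBY21, Wan26]. There, data are shared very efficiently between objectives. For example, Wang [Wan26] shows that, with a generative model, serving all weightings of known rewards costs only logarithmic factors more than serving one. In our problem the cost can grow linearly in the covering number of the family.

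**Adaptive comparisons and matrix games.** Grigoriadis and Khachiyan [GK95] solve matrix games by sampling one row and one column per round; see also [NJLS09]. Dudík et al. [DHS+15] learn von Neumann winners from adaptive comparisons. Our single-target procedure is a routine combination of these ideas with dual averaging [Xia10]. Hiding one informative pair is a standard way to obtain quadratic lower bounds, used for ranking by Falahatgar et al. [FHO+17]. The logarithmic cost of answering many noisy questions simultaneously goes back at least to [FRPU94].

**Approximation of convex sets.** The exponent $(k-1)/2$ comes from the metric entropy of convex sets. The use of disjoint caps is due to Dudley [Dud74], and the matching entropy bound to Bronshtein [Bro76]. Our upper bounds adapt the nets of [Dud74, BI75] and the chaining argument of [KT59], scaled so that the constants do not depend on $k$. Comparable constants for approximation by polytopes appear in [NNR17].

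## 3 Framework for learning a family of winners

### 3.1 Preferences and Blackwell winners

We use the model of [BPB+21]. A *preference tensor* $\mathbf P\in[0,1]^{d\times d\times k}$ gives the probability $\mathbf P^j(a,b)=1-\mathbf P^j(b,a)$ that object $a$ beats object $b$ on criterion $j$. For a distribution $\pi$ in the simplex $\Delta_d$, the *score vector* $\mathbf P(\pi,i)\in[0,1]^k$ has coordinates $\sum_a\pi_a\mathbf P^j(a,i)$.

A target set $S\subseteq[0,1]^k$ is *valid* if it is nonempty, closed, convex and upward closed in the cube. Let $\rho(z,S)$ be the $\ell_\infty$ distance from $z$ to $S$, and define

$$v(\pi;\mathbf P,S)=\max_{i\in[d]}\rho(\mathbf P(\pi,i),S),\qquad V(\mathbf P,S)=\min_{\pi\in\Delta_d}v(\pi;\mathbf P,S).$$

By convexity, allowing randomized opponents does not change $v$. A minimizer is a Blackwell winner, and we call $\pi$ an *$\epsilon$-winner* if $v(\pi;\mathbf P,S)\le V(\mathbf P,S)+\epsilon$.

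### 3.2 Families of target sets

Let $\mathcal S_{\rm all}$ be the family of all valid sets. We also consider three subfamilies.

**Example: Linear weightings.** The family $\mathcal S_{\rm wt}$ consists of the sets $S_w=\{z\in[0,1]^k:\langle w,z\rangle\ge1/2\}$ for $w\in\Delta_k$. The minimax theorem gives $V(\mathbf P,S_w)=0$. The Blackwell winners are the von Neumann winners of the matrix $\sum_jw_j\mathbf P^j$. ♣

**Example: Thresholds and linear constraints.** The family $\mathcal S_{\rm box}$ consists of the boxes $\prod_j[s_j,1]$ for $s\in[0,1]^k$. The family $\mathcal S_h$ consists of the valid sets obtained from a box by imposing at most $h$ inequalities $\langle w,z\rangle\ge b$ with $w\ge0$. The two targets in the user study of [BPB+21] belong to $\mathcal S_{\rm box}$ and $\mathcal S_1$. ♣

## 4 Statistical guarantees and their limits

Throughout, $d\ge4$, $k\ge2$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/8]$. We make no attempt to optimize constants.

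### 4.1 Adaptive observation model

A query $(a,b,j)$ returns an independent Bernoulli variable with mean $\mathbf P^j(a,b)$. A procedure may choose each query using earlier answers and internal randomness. After its last query it outputs a rule $S\mapsto\widehat\pi_S$.

Let $N(\mathcal S)$ be the least $n$ for which some procedure making at most $n$ queries satisfies, for every tensor $\mathbf P$,

$$\Pr\big[\widehat\pi_S\text{ is an }\epsilon\text{-winner of }(\mathbf P,S)\text{ for all }S\in\mathcal S\big]\ge1-\delta.$$

This guarantee allows the target to be selected from the data. Theorem 1 and the proof of Corollary 1 in [BPB+21] show that $N(\mathcal S_{\rm all})$ is at most (1).

We also consider a weaker requirement. An *$(n,n')$ two-stage procedure* makes at most $n$ queries, is then told one target $S\in\mathcal S$, and makes at most $n'$ further queries. For each fixed pair $(\mathbf P,S)$, it must return an $\epsilon$-winner with probability at least $1-\delta$.

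### 4.2 Upper bounds

Let $K(\mathcal S,\gamma)$ be the least number of valid sets such that every member of $\mathcal S$ is within $\ell_\infty$ Hausdorff distance $\gamma$ of one of them.

**Theorem 1.** *There is a universal constant $C\ge1$ such that every family $\mathcal S$ of valid sets satisfies*

$$N(\mathcal S)\le C\,\frac{dk}{\epsilon^2}\,\min\{d,K(\mathcal S,\epsilon/4)\}\,\log\frac{dk}{\delta}.$$

*Moreover, $\log K(\mathcal S_{\rm all},\epsilon/4)\le(C/\epsilon)^{(k-1)/2}$.*

For a single target this improves (1) by a factor of $d$. For a family, the procedure either solves each target in a cover separately or estimates the whole tensor. It makes no other attempt to share comparisons between targets. We show next that, for $\mathcal S_{\rm all}$, little can be gained by trying.

### 4.3 Information-theoretic lower bounds

**Theorem 2.** *There is a universal constant $c>0$ such that the following holds. Let $\epsilon\le c$ and*

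$$M=\min\Big\{d,\ \exp\big((c/\epsilon)^{(k-1)/2}\big)\Big\}.$$

*(a) We have*

$$N(\mathcal S_{\rm all})\ge c\,\frac{dkM}{\epsilon^2}\log\frac{kM}{\delta}.$$

*(b) Every $(n,n')$ two-stage procedure for $\mathcal S_{\rm all}$ satisfies*

$$\frac nM+n'\ge c\,\frac{dk}{\epsilon^2}\log\frac1\delta.$$

With $n=0$, part (b) shows that the single-target case of Theorem 1 is tight up to a logarithm. In general, it says that a first stage much shorter than $dkM/\epsilon^2$ is of almost no help. In the worst case, the second stage then costs as much as starting afresh, up to a logarithm.

The two theorems immediately locate the point at which adaptivity stops helping.

**Corollary 1.** *Let $C$ and $c$ be as in Theorems 1 and 2.*

*(a) If $(c/\epsilon)^{(k-1)/2}\ge\log d$, then $N(\mathcal S_{\rm all})$ is within a universal constant factor of $\frac{d^2k}{\epsilon^2}\log\frac{dk}\delta$. Thus the passive plug-in estimator is optimal, up to a constant, among all adaptive procedures.*

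*(b) If $\delta$ is fixed, $d\to\infty$ and $(C/\epsilon)^{(k-1)/2}=o(\log d)$, then $N(\mathcal S_{\rm all})\le d^{1+o(1)}$.*

For fixed $k$, the cost changes from nearly linear to quadratic at $\epsilon\asymp(\log d)^{-2/(k-1)}$. For fixed $\epsilon<c$, the change occurs asymptotically between $2\log\log d/\log(C/\epsilon)$ and $2\log\log d/\log(c/\epsilon)$ criteria.

A large packing of target sets does not by itself prove Theorem 2, for two reasons. A mixture of objects that suit other targets may meet the given one. Also, every object introduced as an opponent becomes an admissible answer. Our construction excludes both possibilities without spending additional criteria, which is why it works at $k=2$ and attains the full exponent.

The construction also has a consequence when $\mathbf P$ is known. It gives $\Omega(M)$ targets, each of whose $\epsilon$-winners puts weight at least $3/4$ on an object specific to that target. Any menu of distributions that serves all targets therefore has $\Omega(M)$ members, even if members may be mixed. With two criteria this can be $\exp(\Omega(\epsilon^{-1/2}))$. In contrast, approximate Pareto sets for a fixed number of numerical objectives have polynomial size [PY00].

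### 4.4 Restricted families of targets

**Theorem 3.** *There are universal constants $c,C>0$ such that, for $\epsilon\le c$,*

$$c\,\frac{d}{\epsilon^2}\min\{d,K_-\}\log\frac1\delta\ \le\ N(\mathcal S)\ \le\ C\,\frac{dk}{\epsilon^2}\min\{d,K_+\}\log\frac{dk}\delta$$

*in each of the following cases:*

*(a) $\mathcal S=\mathcal S_{\rm wt}$, with $K_-=(c/\epsilon)^{k-1}$ and $K_+=(C/\epsilon)^{k-1}$;*

*(b) $\mathcal S=\mathcal S_{\rm box}$, with $K_-=(c/\epsilon)^{(k-1)/2}$ and $K_+=(C/\epsilon)^{(k-1)/2}$;*

*(c) $\mathcal S=\mathcal S_h$ for $1\le h\le\epsilon^{-(k-1)/4}$, with $K_-=\epsilon^{-chk}$ and $K_+=(k/\epsilon)^{Chk}$.*

Proposition 1 of [BPB+21] shows that target sets are more expressive than linear weightings. Part (a) and Theorem 2 show that the added expressiveness has an exponential cost in comparisons. Part (c) shows how this cost accumulates as constraints are added.

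Part (b) shows that covering numbers do not always give the answer. Boxes have more parameters than weightings, yet they are cheaper to serve. The reason is that winners for new thresholds can be obtained by mixing winners already found.

## 5 Discussion and future work

The passive guarantee of [BPB+21] can be improved by a factor of $d$ when the target is known. When the target is chosen later, it cannot be improved beyond a constant in the regime of Corollary 1(a). A designer who wants both adaptive savings and freedom to tune the target should restrict the form of the target in advance.

Outside that regime, our bounds differ by a logarithm and by the constant multiplying $1/\epsilon$. Those of Theorem 3 also differ by a factor of $k$, and in part (c) by the exponent. Two broader questions remain. Which geometric quantity determines $N(\mathcal S)$ for an arbitrary family? Does the exponential cost persist when each criterion is stochastically transitive?

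## Appendix A: Proof of main results

We write $r=k-1$ and let $\mathbf 1$ be the all-ones vector. We abbreviate $v(\pi;\mathbf P,S)$ and $V(\mathbf P,S)$ to $v(\pi)$ and $V$ when the instance is clear. All implicit constants are universal.

### A.1 Proof of Theorem 1

We use two lemmas, proved at the end of this subsection.

**Lemma 1.** *Let $g$ be a known continuous concave function on $\Delta_{dk}$, and let*

$$F(\pi)=\max_{y\in\Delta_{dk}}\Big\{g(y)-\sum_{i,j}y_{ij}\mathbf P^j(\pi,i)\Big\}.$$

*For $\gamma,\delta'\in(0,1/2]$, some procedure makes $O(dk\gamma^{-2}\log(dk/\delta'))$ queries and returns $\widehat\pi$ and $\widehat z$ such that, with probability at least $1-\delta'$,*

$$F(\widehat\pi)\le\min_\pi F(\pi)+\gamma\qquad\text{and}\qquad\max_{i,j}|\widehat z_{ij}-\mathbf P^j(\widehat\pi,i)|\le\gamma.$$

Let $\Omega$ be the orthogonal projection of $\{u\in\mathbb R^k:\|u\|_1\le2\sqrt k\}$ onto $\mathbf 1^\perp$. Define

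$$R_u(w)=\sqrt k\,\langle w,u\rangle-\tfrac k2\|w\|_2^2.$$

**Lemma 2.** *(a) For $\tau\in(0,1]$, the set $\Omega$ has a Euclidean $\tau$-net $U_\tau\subseteq\Omega$ with $|U_\tau|\le(600/\tau)^r$.*

*(b) For each $w\in\Delta_k$ and $s\in[-1,1]^k$, there is $u^*\in\Omega$ such that for all $u$,*

$$\max_{w'\in\Delta_k}\{R_u(w')+\langle w',s\rangle\}\le R_u(w)+\langle w,s\rangle+\tfrac12\|u-u^*\|_2^2.$$

**One target.** Let $\sigma_S(w)=\min_{s\in S}\langle w,s\rangle$, which is continuous, concave and positively homogeneous. For $z\in[0,1]^k$, upward closedness and the minimax theorem give

$$\rho(z,S)=\min_{s\in S}\max_j(s_j-z_j)_+=\Big(\max_{w\in\Delta_k}\{\sigma_S(w)-\langle w,z\rangle\}\Big)_+.\tag{2}$$

Hence $v=\max\{F,0\}$ for the choice $g(y)=\sum_i\sigma_S(y_{i1},\dots,y_{ik})$, and Lemma 1 returns a $\gamma$-winner.

**A family of targets.** If two sets are within Hausdorff distance $\epsilon/4$, then an $\epsilon/2$-winner for one is an $\epsilon$-winner for the other. When $K(\mathcal S,\epsilon/4)\le d$, apply Lemma 1 to each set in a cover, with $\gamma=\epsilon/2$ and $\delta'=\delta/d$.

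Otherwise, query every entry $O(\epsilon^{-2}\log(dk/\delta))$ times. By Hoeffding's inequality, all entries are then estimated within $\epsilon/2$ with probability at least $1-\delta$. On this event $v$ is estimated within $\epsilon/2$ for all $\pi$ and $S$, so the plug-in rule returns $\epsilon$-winners.

**The covering number.** For a valid set $S$, define

$$G_S(u)=\max_{w\in\Delta_k}\{\sigma_S(w)+R_u(w)\}.$$

This is the conjugate of a $1$-strongly convex function of $\sqrt k\,w$. Its gradient is therefore $1$-Lipschitz and lies in $\sqrt k\,\Delta_k$. Also $|G_S|\le3k$ on $\Omega$.

Given $w\in\Delta_k$, apply Lemma 2(b) to a point $s\in S$ attaining $\sigma_S(w)$. Since $\sigma_S(w')\le\langle w',s\rangle$ for all $w'$, we get $G_S(u^*)\le\sigma_S(w)+R_{u^*}(w)$. Any valid $S'$ therefore satisfies

$$\sigma_{S'}(w)-\sigma_S(w)\le G_{S'}(u^*)-G_S(u^*).$$

By (2) and symmetry, the Hausdorff distance between $S$ and $S'$ is at most $\sup_\Omega|G_S-G_{S'}|$.

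Consider the scales $\tau=1,\frac12,\frac14,\dots,\tau_*$, where $\tau_*$ is the first with $6\tau_*^2\le\epsilon/4$. For each scale and each $u\in U_\tau$, record $G_S(u)$ rounded to a multiple of $\tau^2$, and each coordinate of $\nabla G_S(u)$ rounded to a multiple of $\tau/k$. By smoothness, this record determines $\nabla G_S$ within $2\tau$, and $G_S$ within $3\tau^2$, on the ball of radius $\tau$ about $u$.

At scale $1$, each of the $k+1$ recorded numbers has at most $(4k)^2$ possible values, by the bounds on $G_S$ and its gradient. At each later scale the same holds given the records of the preceding scale: the function value has at most $26$ possibilities, and each gradient coordinate at most $8k+2$. The logarithm of the number of possible collections of records is thus at most

$$2(k+1)\log(4k)\sum_\tau(600/\tau)^r\le(C/\epsilon)^{r/2}.$$

Two sets with the same records are within distance $6\tau_*^2\le\epsilon/4$. Choosing one valid set for each collection that occurs gives the cover. ∎

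#### A.1.1 Proof of Lemma 1

We first derive a regret bound. Let $g$ be continuous and concave on $\Delta_m$, and let $u_1,\dots,u_T\in[-1,1]^m$. Write $H$ for the Shannon entropy and set $\beta=\sqrt{T/\log m}$. Let $y_t$ maximize

$$\Psi_t(y)=t\,g(y)+\sum_{s<t}\langle y,u_s\rangle+\beta H(y).$$

Put $W_t=\max_y\{\Psi_t(y)+\langle y,u_t\rangle\}$ and $W_0=\beta\log m$. Since $\Psi_t$ is $\beta$-strongly concave in $\ell_1$,

$$W_t\le\Psi_t(y_t)+\langle y_t,u_t\rangle+\frac1{2\beta}\le W_{t-1}+g(y_t)+\langle y_t,u_t\rangle+\frac1{2\beta}.$$

Summing and using $H\ge0$, we find that for every $y$,

$$\sum_t\big[g(y)+\langle y,u_t\rangle\big]\le\sum_t\big[g(y_t)+\langle y_t,u_t\rangle\big]+\tfrac32\sqrt{T\log m}.\tag{3}$$

Run two copies of this rule, producing $y_t\in\Delta_{dk}$ and $\pi_t\in\Delta_d$. In round $t$, draw $a_t\sim\pi_t$ and $(i_t,j_t)\sim y_t$. Query $(a_t,i,j)$ for all $(i,j)$ to obtain $z_t\in\{0,1\}^{dk}$, and query $(a,i_t,j_t)$ for all $a$ to obtain $z'_t\in\{0,1\}^d$. The first copy uses $g$ and the vectors $-z_t$. The second uses the zero function and the vectors $z'_t$.

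Let $\widehat\pi,\widehat y,\widehat z$ be the averages of $\pi_t,y_t,z_t$. Write $A(\pi,y)=\sum_{i,j}y_{ij}\mathbf P^j(\pi,i)$ and $\bar A=T^{-1}\sum_tA(\pi_t,y_t)$.

Apply the Azuma–Hoeffding inequality to each coordinate of $z_t$ and $z_t'$, and to $\langle y_t,z_t\rangle$ and $\langle\pi_t,z'_t\rangle$. With probability at least $1-\delta'$, each of these $dk+d+2$ time averages is within $O(\xi)$ of the average of its conditional means, where $\xi=\sqrt{\log(dk/\delta')/T}$. This controls $\widehat z$. Together with (3) and the concavity of $g$, it also gives

$$F(\widehat\pi)\le g(\widehat y)-\bar A+O(\xi),\qquad A(\pi,\widehat y)\le\bar A+O(\xi)\quad\text{for all }\pi.$$

Thus $F(\widehat\pi)\le g(\widehat y)-A(\pi,\widehat y)+O(\xi)\le F(\pi)+O(\xi)$. Take $T$ to be a large enough multiple of $\gamma^{-2}\log(dk/\delta')$. ∎

#### A.1.2 Proof of Lemma 2

For (a), take a maximal subset of the $\ell_1$ ball of radius $2\sqrt k$ with pairwise Euclidean distances at least $1$. The open cubes of side $1/\sqrt k$ centered at its points are disjoint and lie in the $\ell_1$ ball of radius $\frac52\sqrt k$. The subset therefore has at most $(5k)^k/k!\le14^k$ points.

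Hence $\Omega$ is covered by $14^k\le196^r$ unit balls of the $r$-dimensional space $\mathbf 1^\perp$. Each of them contains at most $(3/\tau)^r$ points of a maximal $\tau$-separated subset of $\Omega$. We take this subset as $U_\tau$.

For (b), let $u^*$ be the projection of $\sqrt k\,w-s/\sqrt k$ onto $\mathbf 1^\perp$, which lies in $\Omega$. With $p=\sqrt k(w'-w)\in\mathbf 1^\perp$, we have

$$R_u(w')-R_u(w)+\langle w'-w,s\rangle=\langle p,u-u^*\rangle-\tfrac12\|p\|_2^2\le\tfrac12\|u-u^*\|_2^2.\qquad∎$$

### A.2 Proof of Theorem 2

All our lower bounds use the following structure. An *$(m,D,\theta)$ search problem* for $\mathcal S$, where $0<\theta\le1/8$, consists of a base tensor $\mathbf P_0$ and $m$ *tests*. Test $t$ has a target $S_t\in\mathcal S$, an object $a_t$, and a block $I_t$ of $D$ off-diagonal entries whose base values lie in $[1/4,3/4]$. All $mD$ entries are distinct, even when $(a,b,j)$ is identified with its mirror image $(b,a,j)$.

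A *configuration* is a vector $\omega$ with $\omega_t\in I_t\cup\{0\}$. The tensor $\mathbf P_\omega$ is obtained by lowering each entry $\omega_t\ne0$ by $\theta$ and raising its mirror image by $\theta$. We require, for every $\omega$, every $t$ and every $\epsilon$-winner $\pi$ of $(\mathbf P_\omega,S_t)$, that

$$\pi_{a_t}\ge3/4\quad\Longleftrightarrow\quad\omega_t=0.\tag{4}$$

**Lemma 3.** *If $\mathcal S$ has an $(m,D,\theta)$ search problem, then*

$$N(\mathcal S)\ge\frac{mD}{80\theta^2}\log\frac m\delta.$$

*Moreover, every $(n,n')$ two-stage procedure for $\mathcal S$ satisfies $\frac nm+n'\ge\frac{D}{20\theta^2}\log\frac1\delta$.*

**Lemma 4.** *Let $\epsilon\le1/800$ and $\Lambda=(15000\epsilon)^{-r/2}$. Let $h,Q,M_0$ be positive integers with $hQ\le\min\{\Lambda,d/3\}$ and $M_0\le d/3$. Suppose $[Q]^h$ contains $M_0$ words at pairwise Hamming distance at least $h/4$. Then, for some $D\ge d/3$, the family $\mathcal S_h$ has both an $(rM_0,D,100\epsilon)$ and an $(M_0,rD,100\epsilon)$ search problem.*

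The words come from the Gilbert–Varshamov argument. For $Q\ge2$, a Hamming ball of radius $h/4$ has at most

$$(Q-1)^{h/4}\sum_{i\le h/4}\binom hi\le\big(1.76\,(Q-1)^{1/4}\big)^h\le Q^{5h/6}$$

elements. A maximal set of words at pairwise distance at least $h/4$ therefore has at least $Q^{h/6}$ elements.

Take $c$ small enough that $\Lambda\ge2$. We choose the parameters in two cases.

- If $\Lambda>d/3$, use $h=1$ and $Q=M_0=\lfloor d/3\rfloor$.
- Otherwise, use $Q=2$, $h=\lfloor\Lambda/2\rfloor$ and $M_0=\min\{\lfloor d/3\rfloor,\lceil2^{h/6}\rceil\}$.

In both cases $M_0\ge\min\{d/5,2^{\Lambda/24}\}$, which is at least $M/5$ for a small enough universal $c$.

Applying Lemma 3 to the first search problem of Lemma 4 proves part (a), since $r\ge k/2$ and $kM/\delta\le10rM_0/\delta\le(rM_0/\delta)^3$. Applying it to the second proves part (b). ∎

#### A.2.1 Proof of Lemma 3

Let $n_e$ count the queries to entry $e$ or its mirror image, and let $\mathrm{kl}$ denote binary relative entropy. We use the standard change-of-measure inequality [KCG16, Lemma 1]. If two tensors differ only at $e$ and its mirror image, with values $p,p'\in(0,1)$ at $e$, then every event $\mathcal E$ determined by the run satisfies

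$$\mathbb E[n_e]\,\mathrm{kl}(p,p')\ge\mathrm{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big).\tag{5}$$

Here $\mathbb E$ and $\mathbb P$ refer to the first tensor. In our case $p'=p-\theta\in[1/8,3/4]$, so $\mathrm{kl}(p,p')\le\theta^2/(p'(1-p'))\le10\theta^2$. We also use the bound $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

**All targets at once.** Fix a successful procedure with budget $n$. Let $\mathcal E_\omega$ be the event that

$$\{t:\widehat\pi_{S_t}(a_t)\ge3/4\}=\{t:\omega_t=0\}.$$

By (4), $\mathbb P_\omega(\mathcal E_\omega)\ge1-\delta$.

Let $\nu$ be the product law under which each $\omega_t$ is $0$ with probability $1/2$ and otherwise uniform on $I_t$. Draw $t$ uniformly, draw $\omega$ from $\nu$ conditioned on $\omega_t=0$, and draw $e$ uniformly from $I_t$. Let $\omega'$ be $\omega$ with coordinate $t$ set to $e$. Given $t$, the law of $\omega'$ is $\nu$ conditioned on $\omega'_t\ne0$. Both conditional laws have density at most $2$ with respect to $\nu$. Averaging over these draws gives

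$$\operatorname{avg}\,\mathbb E_\omega[n_e]\le\frac{2n}{mD},\qquad\operatorname{avg}\,\mathbb P_{\omega'}(\mathcal E_\omega)\le\frac{2\delta}m.$$

The first bound holds because $\sum_en_e\le n$. For the second, fix $\omega'$ and let $\omega$ range over the configurations obtained by setting one nonzero coordinate to zero. The events $\mathcal E_\omega$ are disjoint from each other and from $\mathcal E_{\omega'}$, so their probabilities under $\mathbb P_{\omega'}$ sum to at most $\delta$.

Now average (5) and use the joint convexity of $\mathrm{kl}$. Since $m/\delta\ge8$,

$$\frac{20\theta^2n}{mD}\ge\frac78\log\frac m{2\delta}-\log2\ge\frac14\log\frac m\delta.$$

**Two stages.** Under $\mathbf P_0$, some block $I_t$ receives at most $n/m$ first-stage queries in expectation. When the revealed target is $S_t$, some $e\in I_t$ therefore has $\mathbb E_0[n_e]\le(n/m+n')/D$.

By (4), the output gives $a_t$ weight at least $3/4$ with probability at least $1-\delta$ under $\mathbf P_0$. This probability is at most $\delta$ when only $e$ is lowered. Hence (5) gives

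$$10\theta^2\,\frac{n/m+n'}D\ge\frac78\log\frac1\delta-\log2\ge\frac12\log\frac1\delta.\qquad∎$$

#### A.2.2 Proof of Lemma 4

We start with two facts that are also used later. First, if an affine function $\phi(z)=\langle w,z\rangle-b$ is nonnegative on $S$, then

$$\phi(\mathbf P(\pi,i))\ge-\|w\|_1\,v(\pi;\mathbf P,S)\quad\text{for every object }i.\tag{6}$$

Second, index the coordinates of $\mathbb R^r$ by $2,\dots,k$, and write $|x|^2=\frac1r\sum_jx_j^2$. For every $\eta>0$,

$$[1/4,1/2]^r\text{ contains at least }(300\eta)^{-r/2}\text{ points with pairwise }|x-x'|^2\ge\eta.\tag{7}$$

Indeed, the cube has volume $16^{-r/2}$, the ball $\{|x|^2<\eta\}$ has volume at most $(2\pi e\eta)^{r/2}$, and $32\pi e<300$.

**The tensor.** Set $\eta=50\epsilon$ and $\theta=2\eta\le1/8$. There are three kinds of objects.

- There are $hQ$ *probes* $\ell\in[h]\times[Q]$. Each has its own point $x_\ell$ from (7).
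- There are $M_0$ *candidates* $a$, one for each word. The *address* $B_a$ is the graph of that word, viewed as a set of $h$ probes.
- The remaining $D\ge d/3$ objects are *challengers*. Their addresses are empty.

Thus $|B_a\setminus B_b|\ge h/4$ for every candidate $a$ and every non-probe $b\ne a$.

Let $f(x)=\frac1r\sum_jx_j(1-x_j)$. In $\mathbf P_0$, any two probes tie on every criterion, and so do any two non-probes. For a non-probe $b$ and a probe $\ell$, set

$$\mathbf P_0(b,\ell)=\Big(\tfrac12-f(x_\ell)-\eta\,\mathbb I[\ell\notin B_b],\ \ \tfrac12\mathbf 1+x_\ell\Big).$$

These entries lie in $[0,1]$ because $0\le f(x_\ell)\le1/4$ and $\eta\le1/16$.

**The targets.** For $z=(\frac12+y,\frac12\mathbf 1+x)$ with $y\in\mathbb R$ and $x\in\mathbb R^r$, define

$$\phi_\ell(z)=y+f(x)+|x-x_\ell|^2=y+\frac1r\sum_j(1-2x_{\ell j})x_j+|x_\ell|^2.$$

This function is affine. Its coefficients are nonnegative and sum to at most $3/2$. For a non-probe $b$ and probes $\ell,\ell'$,

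$$\phi_\ell(\mathbf P_0(b,\ell'))=|x_\ell-x_{\ell'}|^2-\eta\,\mathbb I[\ell'\notin B_b],\qquad\tfrac1{16}\le\phi_\ell(\tfrac12\mathbf 1)\le\tfrac14.\tag{8}$$

Partition $\{2,\dots,k\}$ either into singletons or into one part. These two choices give the two search problems. For each candidate $a$ and each part $J$, there is a test with object $a$ and

$$S_{a,J}=\{z\in[0,1]^k:\ z_j\ge\tfrac12\text{ for all }j\in J,\ \ \phi_\ell(z)\ge0\text{ for all }\ell\in B_a\},$$

$$I_{a,J}=\{(a,i,j):\ i\text{ a challenger},\ j\in J\}.$$

The set $S_{a,J}$ belongs to $\mathcal S_h$. By (7) and (8), it contains $\frac12\mathbf 1$ and also $\mathbf P_0(a,\ell')$ for every probe $\ell'$.

It remains to verify (4) for an arbitrary configuration $\omega$. For every challenger $i$ and every $j\ge2$, note that

$$\mathbf P^j_\omega(b,i)\le\tfrac12\ \text{ for all objects }b,\qquad\mathbf P^j_\omega(\ell,i)\le\tfrac14\ \text{ for all probes }\ell.\tag{9}$$

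**Case 1: $\omega_{a,J}=0$.** The scores of $a$ against probes and candidates lie in $S_{a,J}$. Its score against a challenger equals $1/2$ on $J\cup\{1\}$ and is at least $1/2-\theta$ elsewhere. At such a score, each $\phi_\ell$ is at least $1/16-\theta/2\ge0$. Hence $V=0$, and every $\epsilon$-winner $\pi$ has $v(\pi)\le\epsilon$.

Let $q$ be the weight that $\pi$ gives to probes. For a challenger $i$ and $j\in J$, inequality (9) gives

$$\tfrac12-\epsilon\le\mathbf P^j_\omega(\pi,i)\le\tfrac12-\tfrac q4,$$

so $q\le4\epsilon$. For $\ell\in B_a$, apply (6) to $\phi_\ell$ with opponent $\ell$. By (8),

$$-\tfrac32\epsilon\le\phi_\ell(\mathbf P_\omega(\pi,\ell))\le\frac q4-\eta\sum_{b\text{ non-probe}}\pi_b\,\mathbb I[\ell\notin B_b].$$

Averaging over $\ell\in B_a$ and using $|B_a\setminus B_b|\ge h/4$ yields $\frac\eta4(1-\pi_a-q)\le\frac52\epsilon$. Therefore $1-\pi_a\le\frac15+4\epsilon\le\frac14$.

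**Case 2: $\omega_{a,J}=(a,i,j)$.** The challenger $i$ scores at least $\frac12\mathbf 1$ against every non-probe. Against a probe $\ell$, its score differs from $\mathbf P_0(a,\ell)\in S_{a,J}$ only in the first coordinate, and by at most $\eta$. Hence $V\le\eta$.

If $\pi_a\ge3/4$, then (9) gives $\mathbf P^j_\omega(\pi,i)\le\frac12-\frac34\theta$. So $v(\pi)\ge\frac32\eta>V+\epsilon$, and $\pi$ is not an $\epsilon$-winner. ∎

### A.3 Proof of Theorem 3

We may assume $\epsilon\le1/800$.

#### A.3.1 Proof of part (a)

**Upper bound.** Suppose $\tau=\|w-w'\|_1\le1$ and $z\in S_w$. Then $\langle w',z-\frac12\mathbf 1\rangle\ge-\tau/2$, so $(1-\tau)z+\tau\mathbf 1\in S_{w'}$. Thus $S_w$ and $S_{w'}$ are within Hausdorff distance $\tau$. The simplex has an $\ell_1$ net of radius $\epsilon/4$ and size $(C/\epsilon)^r$, so Theorem 1 applies.

**Lower bound.** Set $\eta=4\epsilon$ and $\theta=4\eta$. The set $\{x\in\mathbb R^r_+:\|x\|_1\le1/2\}$ has volume $2^{-r}/r!$, and an $\ell_1$ ball of radius $8\eta$ has volume $(16\eta)^r/r!$. We can therefore choose

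$$m=\min\{\lfloor d/3\rfloor,\lceil(32\eta)^{-r}\rceil\}$$

weights $w_a\in\Delta_k$ with first coordinate at least $1/2$ and pairwise $\ell_1$ distance at least $8\eta$.

Take one candidate $a$ for each weight, and let all other objects be challengers. For candidates $a\ne b$, put $s=\operatorname{sign}(w_a-w_b)$ and

$$\mathbf P_0(a,b)=\tfrac12\mathbf 1+\tfrac14\big(s-\tfrac12\langle w_a+w_b,s\rangle\mathbf 1\big).$$

This vector lies in $[0,1]^k$ and equals $\mathbf 1-\mathbf P_0(b,a)$. It satisfies

$$\langle w_a,\mathbf P_0(a,b)\rangle=\tfrac12+\tfrac18\|w_a-w_b\|_1\ge\tfrac12+\eta.$$

Challengers tie with one another, and $\mathbf P_0(a,i)=(\frac12+\eta)\mathbf 1$ for a candidate $a$ and a challenger $i$. The test with object $a$ has target $S_{w_a}$ and block $\{(a,i,1):i\text{ a challenger}\}$.

Let $\phi(z)=\langle w_a,z\rangle-\frac12$, and recall that $V=0$ for every tensor.

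If $\omega_a=0$, then $\phi(\mathbf P_\omega(\pi,a))\le-\eta(1-\pi_a)$. By (6), every $\epsilon$-winner has $\pi_a\ge3/4$.

If $\omega_a=(a,i,1)$, then $\phi(\mathbf P_\omega(\pi,i))\le\eta-\theta\pi_a/2$. So $\pi_a\ge3/4$ implies $v(\pi)\ge\eta/2>\epsilon$. This proves (4), and Lemma 3 applies. ∎

#### A.3.2 Proof of part (b)

**Upper bound.** Let $\mu_j(\pi)=\min_i\mathbf P^j(\pi,i)$, a concave function of $\pi$. For the box with thresholds $s$, we have $v(\pi)=\max_j(s_j-\mu_j(\pi))_+$.

Put $\gamma=\epsilon/4$ and $U=U_{\sqrt\gamma}$, so that $|U|\le(C/\epsilon)^{r/2}$. If $|U|>d$, estimate the whole tensor as in Theorem 1. Otherwise, for each $u\in U$, apply Lemma 1 with $\delta'=\delta/d$ and $g(y)=R_u(w(y))$, where $w_j(y)=\sum_iy_{ij}$. The objective is

$$F_u(\pi)=\max_{w\in\Delta_k}\{R_u(w)-\langle w,\mu(\pi)\rangle\}.$$

With probability at least $1-\delta$, we obtain for every $u$ a $\gamma$-minimizer $\pi^u$ and an estimate $\widehat\mu^u$ with $\|\widehat\mu^u-\mu(\pi^u)\|_\infty\le\gamma$.

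Fix any $\pi\in\Delta_d$ and $w\in\Delta_k$. Apply Lemma 2(b) to $w$ and $-\mu(\pi)$, and choose $u\in U$ within $\sqrt\gamma$ of $u^*$. Then

$$R_u(w)-\langle w,\mu(\pi^u)\rangle\le F_u(\pi^u)\le F_u(\pi)+\gamma\le R_u(w)-\langle w,\mu(\pi)\rangle+2\gamma.$$

So for every $w$, some $u$ has $\langle w,\mu(\pi^u)-\mu(\pi)\rangle\ge-2\gamma$. By the minimax theorem, some distribution $\alpha$ on $U$ satisfies

$$\sum_u\alpha_u\mu(\pi^u)\ge\mu(\pi)-2\gamma\mathbf 1.$$

Given thresholds $s$, choose $\alpha$ to minimize $\max_j(s_j-\sum_u\alpha_u\widehat\mu^u_j)_+$, and output $\sum_u\alpha_u\pi^u$. Taking $\pi$ above to be a Blackwell winner shows that this minimum is at most $V+3\gamma$. By the concavity of $\mu$, the output has value at most $V+4\gamma=V+\epsilon$.

**Lower bound.** Set $\eta=8\epsilon$ and $\theta=4\eta$. Take $m=\min\{\lfloor d/4\rfloor,\lceil(300\eta)^{-r/2}\rceil\}$ points $x_a$ from (7). We assign each object $b$ a vector $p_b\in[0,1/2]^k$.

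- There are $m$ candidates $a$, with $p_a=(\frac12-|x_a|^2,\ x_a)$.
- Each candidate has a *twin*, whose vector is $p_a$ with its first coordinate lowered by $\eta$.
- One further object $o$ has $p_o=(0,\frac12,\dots,\frac12)$.
- The remaining $D\ge d/4$ objects are challengers, with vector $(\frac12,0,\dots,0)$.

For every object $b$, set $\mathbf P_0^1(b,i)=p_{b1}$ for all challengers $i$, and $\mathbf P_0^j(b,o)=p_{bj}$ for all $j\ge2$. Mirror entries are determined by symmetry, and all other entries equal $1/2$. The test with object $a$ has target $\prod_j[p_{aj},1]$ and block $\{(a,i,1):i\text{ a challenger}\}$. The base values in this block lie in $[1/4,7/16]$.

For $z=(z_1,x)$, let

$$\psi(z)=z_1-\tfrac12+|x|^2-|x-x_a|^2.$$

This function is affine, with nonnegative coefficients summing to at most $2$. We have $\psi(p_a)=0$ and $\psi(p_b)\le-\eta$ for every other object $b$. For candidates and twins this follows from (7). A challenger gives $-|x_a|^2\le-1/16$, and $o$ gives at most $-1/4$.

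For a challenger $i$, consider the vector

$$z=\big(\mathbf P^1_\omega(\pi,i),\mathbf P^2_\omega(\pi,o),\dots,\mathbf P^k_\omega(\pi,o)\big).$$

It satisfies $z\ge p_a-v(\pi)\mathbf 1$, and hence

$$-2v(\pi)\le\psi(z)\le-\eta(1-\pi_a)-\theta\pi_a\,\mathbb I[\omega_a=(a,i,1)].$$

If $\omega_a=0$, then $a$ meets its target, so $V=0$. Every $\epsilon$-winner then has $1-\pi_a\le2\epsilon/\eta=1/4$.

If $\omega_a\ne0$, the twin of $a$ shows that $V\le\eta$. On the other hand, $\pi_a\ge3/4$ implies $v(\pi)\ge\frac38\theta>\eta+\epsilon$. This proves (4), and Lemma 3 applies. ∎

#### A.3.3 Proof of part (c)

**Upper bound.** Let $\gamma=1/\lceil8/\epsilon\rceil$ and use the coordinates $u=\mathbf 1-z$. Each constraint either can be absorbed into the box or has the form $\langle\lambda,u\rangle\le1$ with $\lambda\ge0$. Round the box bounds on $u$ up to multiples of $\gamma$. Replace each $\lambda_j$ by $\min\{\lambda_j,1/\gamma\}$, rounded down to a multiple of $\gamma/k$. This enlarges the set.

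Conversely, suppose $u$ satisfies the rounded constraints. Then $(u-\gamma\mathbf 1)_+/(1+\gamma)$ satisfies the original ones. Indeed, coordinates with $\lambda_j>1/\gamma$ have $u_j\le\gamma$ and become zero, while rounding the other coefficients changes the sum by at most $\gamma$. The two sets are therefore within distance $2\gamma\le\epsilon/4$.

There are at most $(1+1/\gamma)^k(1+k/\gamma^2)^{hk}\le(k/\epsilon)^{Chk}$ rounded sets, so Theorem 1 applies.

**Lower bound.** If $\Lambda>d/3$, apply Lemma 4 with one constraint and $Q=M_0=\lfloor d/3\rfloor$, noting that $\mathcal S_1\subseteq\mathcal S_h$.

Otherwise take $Q=\lfloor\Lambda/h\rfloor$. Since $h\le\epsilon^{-r/4}$, we have $Q\ge\max\{2,\epsilon^{-r/8}\}$ for $\epsilon$ below a universal constant. Lemma 4 then applies with $M_0\ge\min\{d/5,\epsilon^{-hr/48}\}$. In both cases Lemma 3 gives the claim. ∎

**Remark.** The lower bounds of Theorems 2 and 3 hold unchanged when distance to the target is measured in any $\ell_q$ norm. Our lower bounds on $v$ remain valid because $\|\cdot\|_q\ge\|\cdot\|_\infty$. Each of our upper bounds on $V$ either is zero or comes from changing a single coordinate.
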